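# How Often May OFUL Be Refreshed Within a Session? Regret Exponents for Bandits with Latent Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the latent mixture model of Gopalan, Maillard and Zaki, a user draws a hidden class and keeps it for a session of $\ell$ steps. Their algorithm passes rewards to OFUL only after the session ends. We ask what happens if OFUL receives each reward at once. We show that this changes the polynomial order of the regret, even with exact features. For two items, two classes and Gaussian noise of variance $\sigma^2$, we determine the regret up to constant factors, for every gap. Its worst case is $\tilde\Theta(T^{\max\{1/2,\,1-1/\kappa\}})$, where $\kappa=(\ell+4\sigma^2)/(1+4\sigma^2)$. Widening the confidence sets only increases this rate. Two evenly spaced refreshes per session preserve $\sqrt T$ regret on this instance, while three need not. We also show that the worst-case exponent of per-item UCB over all instances is $1-\Theta(1/\ell)$, and that with a third item OFUL loses reward at the rate $T^{1-1/\kappa}$.

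## 1. Introduction

An account in a recommender system may stand for several people or several moods. Gopalan, Maillard and Zaki (2016) model this by giving each user a distribution over $C$ latent classes. A class is drawn at the start of each session and determines the mean rewards for the next $\ell$ recommendations. Their algorithm estimates the item features and runs the linear bandit algorithm OFUL (Abbasi-Yadkori et al., 2011) for each user.

One detail of that algorithm is easy to miss. During session $n$, OFUL sees only sessions $i<n$, so it repeats one recommendation $\ell$ times. We call this *frozen* OFUL. The textbook algorithm, which we call *eager* OFUL, uses every reward as soon as it arrives. The two differ in their access to fewer than $\ell$ observations, and with independent noise such a delay adds only a lower-order term to regret bounds.

Here the withheld observations carry information about the current class. When two items are nearly tied, eager OFUL drops the one that the current class dislikes, so both items come to look better than they are. The inflated estimates then hold the items in a tie for longer, which produces more inflation. We compute the strength of this feedback exactly.

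**Contributions and overview of results.** Let $\beta$ be the confidence radius, typically of order $\sqrt{\log T}$, and put
$$\kappa=\frac{\ell+4\sigma^2}{1+4\sigma^2}.$$
Our main result (Theorem 3) concerns two items and two classes, where each class likes one item. If the gap is $\Delta$, the inferior item is played the following number of times, up to constant factors and truncation at $T$.

| Algorithm | Plays of the inferior item | Worst-case regret |
|---|---|---|
| frozen (upper bounds) | $\beta^2\Delta^{-2}$ | $\beta\sqrt T$ |
| eager, $\kappa<2$ | $\beta^2\Delta^{-2}$ | $\beta\sqrt T$ |
| eager, $\kappa=2$ | $\beta^2\Delta^{-2}\log^2(e/\Delta)$ | $\beta\sqrt T\log(T/\beta^2)$ |
| eager, $\kappa>2$ | $\beta^2\Delta^{-\kappa}$ | $\beta^{2/\kappa}T^{1-1/\kappa}$ |

The last row applies to every $\ell\ge3$ once the noise is small, and its exponent tends to $1-1/\ell$ as $\sigma\to0$. Corollary 1 covers intermediate refresh rates.

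Two further results give the scope of the effect. For per-item UCB, no instance has an exponent worse than $1-\Omega(1/\ell)$, and the extra plays cost little realized reward (Theorem 1). When OFUL uses the features to extrapolate to a third item, it loses realized reward at the rate in the last row (Theorem 4).

## 2. Setup and notation

The learner is given the exact feature matrix $U\in[-1,1]^{A\times C}$, with rows $\mathbf u_a$. The copies of OFUL for different users then do not interact, so we consider one user, with unknown mixture $\mathbf v$.

Each session lasts $\ell\ge2$ steps and has a class $c$ drawn independently from $\mathbf v$. Playing $a_t$ yields $Y_t=u_{a_t,c}+\eta_t$, where the $\eta_t$ are independent $\mathcal N(0,\sigma^2)$ variables and $\sigma>0$. The horizon $T\ge A$ is a multiple of $\ell$. With $m_a=\mathbf u_a^\top\mathbf v$ and $m^\star=\max_am_a$, define
$$\mathcal R_t=\sum_{i\le t}(m^\star-m_{a_i}),\qquad \mathcal R^{\rm real}_t=\sum_{i\le t}(m^\star-Y_i).$$
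The first is the regret of Gopalan et al. The two have equal expectations for frozen algorithms, but not in general.

**The algorithm.** Let $V_t=I+\sum_{i\le t}\mathbf u_{a_i}\mathbf u_{a_i}^\top$ and $\hat{\mathbf v}_t=V_t^{-1}\sum_{i\le t}\mathbf u_{a_i}Y_i$. At step $t+1$, eager OFUL plays the item with the largest index
$$\mathbf u_a^\top\hat{\mathbf v}_t+D_t\|\mathbf u_a\|_{V_t^{-1}},$$
breaking ties toward the smallest $a$. For orthonormal features, this index is
$$I_a=\frac{S_a}{N_a}+\frac{D_t}{\sqrt{N_a}}.\tag{1}$$
Here $S_a$ is the total reward from $a$, and the *count* $N_a$ is one plus its number of plays. For any $U$, we call rule (1) *per-item UCB*.

**The radius.** Throughout,
$$K_0\sqrt{\log T}\le\beta\le\sqrt T/K_0,$$
where $K_0=K_0(\ell,\sigma)$ is sufficiently large. The radius is *constant* if $D_t\equiv\beta$. With two items, it is *slowly varying* if it is a function of $(N_1,N_2)$, lies in $[\beta,2\beta]$, and changes by at most $\beta/\min(N_1,N_2)$ per step. This includes the usual OFUL radius with $\delta=1/T$,
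$$D_t=R\sqrt{\log(N_1N_2)+2\log T}+R_\Theta,$$
with $\beta=D_0$ and $R\ge K_0$.

**Conventions.** The letters $k,K$ denote positive constants depending only on $(\ell,\sigma)$, which may change from line to line. The same applies to the constants in $O(\cdot)$ and $\asymp$. The constant $K_0$ is chosen last. *With high probability* (w.h.p.) means with probability at least $1-1/T$. Proofs are in the appendices.

## 3. Per-item UCB: the bias must fade

The averages in (1) are biased, so the usual confidence intervals need not hold. Their upper ends nevertheless remain valid. Let $L_a(n)$ be the smallest value of $I_a-m_a$ over the counts $1,\dots,n$ of item $a$. In this section the radius is constant, and counts are restricted to those reached by time $T$.

**Lemma 1 (Optimism).** *W.h.p., $L_a(n)\ge0$ for all $a$ and $n$.*

Each switch between items adds at most $O(\ell)$ to the bias of a reward total, but on average it also lowers a running minimum $L_a$. Comparing the two effects gives a polynomial rate.

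**Lemma 2 (Decay).** *There is $\gamma\in[k_\sigma/\ell,\,1/4]$, with $k_\sigma>0$ depending only on $\sigma$, such that w.h.p., for all $a$ and all $\beta^2\le n'\le n$,*
$$L_a(n)\le K\Big(L_a(n')+\frac{\beta}{\sqrt{n'}}\Big)\Big(\frac{n'}{n}\Big)^{\gamma}\qquad\text{and}\qquad L_a(n)\le K\Big(\frac{\beta^2}{n}\Big)^{\gamma}.$$

**Theorem 1 (Upper bounds on all instances).** *For every $U$ and $\mathbf v$, per-item UCB satisfies w.h.p.*
$$\mathcal R_T\le K(A\beta^2)^\gamma\,T^{1-\gamma},\qquad \mathcal R_t^{\rm real}\le2\beta\sqrt{At}\quad\text{for all }t\le T.$$

## 4. Two opposed items: exact growth of the bias

An *opposed pair* consists of two items with orthonormal features whose mean rewards in a session are $\mu+\xi$ and $\mu-\xi$. Here $|\mu|\le1/2$, $\xi=\pm1/2$, and $\mathbb P(\xi=1/2)=(1+\Delta)/2$. The gap is $\Delta\in[0,1]$. The basic example is $U=\begin{pmatrix}1&0\\0&1\end{pmatrix}$, with $\mu=1/2$. In this section the radius is slowly varying.

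**Reduction to a random walk.** Let $s_t=1$ if $a_t=1$ and $s_t=-1$ otherwise. Put $X_t=s_t(Y_t-\mu)=\xi+s_t\eta_t$. By symmetry of the noise, the variables $s_t\eta_t$ are i.i.d. Gaussian and independent of the classes.

Write $Z_a=S_a-\mu N_a$, and after $t$ steps define
$$\tau_t=N_1+N_2=t+2,\qquad Q_t=N_1-N_2,\qquad q_t=Q_t/\tau_t,$$
$$M_t=Z_1-Z_2=\sum_{i\le t}X_i,\qquad G_t=Z_1+Z_2=-2\mu+\sum_{i\le t}s_iX_i.$$
The law of $M$ does not depend on the algorithm, while $G$ measures the inflation common to both items. Finally, let
$$b_t=\frac{2D_t\sqrt{N_1N_2}}{\sqrt{N_1}+\sqrt{N_2}},\qquad \Gamma_t=G_t+b_t,\qquad g_t=\Gamma_t/\tau_t.$$
Substituting into (1) gives the exact identity
$$W_t:=\frac{2N_1N_2}{\tau_t}(I_1-I_2)=M_t-g_tQ_t,\qquad s_{t+1}=\operatorname{sgn}W_t,\tag{2}$$
where $\operatorname{sgn}0=1$. So the inflation $G_t$ acts as an extra exploration bonus, and $g_t$ is the force pulling $W_t$ back to a tie.

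**Balanced play.** Fix a small constant $\varepsilon_0=\varepsilon_0(\ell,\sigma)$ and let
$$t_1=T\wedge\min\{t:\Delta>\varepsilon_0g_t\},\qquad r_t=\sqrt{\tau_t\log T},\qquad e_t=r_t+\Delta\tau_t.$$
The constants in Lemmas 3 and 4 do not depend on $\varepsilon_0$.

**Lemma 3 (Balance).** *W.h.p., for all $t\le t_1$,*
$$|q_t|\le\tfrac23,\qquad b_t\asymp\beta\sqrt{\tau_t},\qquad G_t\ge-Kr_t,\qquad\Gamma_t\ge k\beta\sqrt{\tau_t},$$
$$|W_t|\le g_t+Ke_t,\qquad |q_t|\le1/\tau_t+Ke_t/\Gamma_t.$$

**The feedback.** The central step is that a fixed fraction of the restoring force becomes new inflation. That fraction is
$$p=1-\frac1\kappa=\frac{\ell-1}{\ell+4\sigma^2}.$$

**Lemma 4 (Local growth).** *W.h.p., whenever $t<t'\le t_1$, $\tau_t\ge\beta^2$ and $\tau_{t'}\le2\tau_t$, we have $\Gamma_{t'}\asymp\Gamma_t$ and*
$$\Big|G_{t'}-G_t-p\sum_{i=t}^{t'-1}g_i\Big|\le K(g_t\Gamma_t+e_t).$$

To see informally where $\kappa$ comes from, note that $\sum s_iX_i$ is approximately $\sum g_i$ minus twice the total overshoot of $W$ across zero. For decisions made once per session, $\sum s_iX_i$ is a martingale when $\Delta=0$, so the two terms cancel. The total overshoot is proportional to the variance per unit time at the scale of the decisions. For single steps this is $1/4+\sigma^2$, against $\ell/4+\sigma^2$ for whole sessions. Only the fraction $1/\kappa$ of the cancellation survives.

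Lemma 4 is a discrete version of $G'=p(G+b)/\tau$. Its solutions grow according to
$$f(x)=\begin{cases}\sqrt x,&\kappa<2,\\ \sqrt x\,\log(ex),&\kappa=2,\\ x^{1-1/\kappa},&\kappa>2.\end{cases}$$

**Theorem 2 (Growth law).** *W.h.p., $\Gamma_t\ge k\beta^2f(\tau_t/\beta^2)$ for all $t\le t_1$ with $\tau_t\ge\beta^2$. For a constant radius, $\Gamma_t\asymp\beta^2f(\tau_t/\beta^2)$ on the same range.*

## 5. Putting the pieces together: the regret of eager OFUL

**Main result.** Let $\varphi(\Delta)$ be $\Delta^{-2}$ if $\kappa<2$, $\Delta^{-2}\log^2(e/\Delta)$ if $\kappa=2$, and $\Delta^{-\kappa}$ if $\kappa>2$.

**Theorem 3 (Regret of eager OFUL).** *Let $U$ be the $2\times2$ identity matrix and $\mathbf v=(\frac{1+\Delta}2,\frac{1-\Delta}2)$, with $\Delta\in(0,1]$. With a constant radius, eager OFUL satisfies w.h.p.*
$$\mathcal R_T\asymp\Delta\min\{T,\ \beta^2\varphi(\Delta)\}.$$
*Consequently, $\sup_\Delta\mathbb E\,\mathcal R_T\asymp\beta^2f(T/\beta^2)$. Both lower bounds hold for every slowly varying radius.*

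For comparison, frozen OFUL chooses its item before the class is drawn. Each $S_a$ is then a sum of independent session totals, so $|S_a-m_aN_a|\le\beta\sqrt{N_a}$ w.h.p. Item 2 is therefore played at most $4\beta^2/\Delta^2+\ell$ times, with the same radius.

**Corollary 1 (Intermediate refresh rates).** *Let $\ell=Jh$ with integers $J\ge2$ and $h\ge1$. On the same instances, run OFUL with a constant radius and regularization parameter $h$, refreshing it every $h$ steps. Then $\sup_\Delta\mathbb E\,\mathcal R_T\asymp\beta^2f(T/\beta^2)$, with $\kappa$ replaced by*
$$\kappa_h=\frac{\ell+4\sigma^2}{h+4\sigma^2}.$$

For $J=2$ we always have $\kappa_h<2$. For $J\ge3$ we have $\kappa_h>2$ as soon as $\ell(1-2/J)>4\sigma^2$, and the exponent tends to $1-1/J$ as $\ell$ grows.

By Theorem 1, the extra plays in Theorem 3 cost little realized reward. This changes when the inflated estimates are used to evaluate another item.

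**Theorem 4 (Loss of realized reward).** *Let $\kappa>2$ and let the radius be constant. There is an instance with $A=C=3$, depending on $T$ and $\beta$, on which eager OFUL satisfies w.h.p.*
$$\max_{t\le T}\mathcal R^{\rm real}_t\ge k\,\beta^{2/\kappa}T^{1-1/\kappa}.$$

**Discussion.** (1) A common response to correlated noise is to enlarge the radius. All the rates above increase with $\beta$, so this cannot help.

(2) Gopalan et al. compare their algorithm with per-user UCB, at the usual square-root rate. Theorems 1 and 3 show that if the per-item rule (1) is updated at every step, its worst-case exponent is $1-\Theta(1/\ell)$ for fixed $\sigma$.

(3) On the instance of Theorem 4, per-item UCB has realized regret at most $2\beta\sqrt{3T}$. Giving the eager algorithm the true features therefore makes it polynomially worse.

(4) The exact exponent is proved for opposed pairs with Gaussian noise, and the upper bounds assume a constant radius. Apart from $\gamma$, we have not tracked how the constants depend on $\ell$.

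**Related work.** The closest earlier work concerns bandits with mixing rewards. Grünewälder and Khaleghi (2019) observe that a policy's sampling times can bias sample means and destroy mixing, and they avoid this by playing in long batches. Abélès et al. (2025) obtain $\tilde O(\sqrt T)$ regret for linear bandits with geometrically mixing noise by delaying the data given to LinUCB. Both papers analyze a modified algorithm. We determine the regret without the modification, and Corollary 1 says how much batching is needed on our instance.

Fan and Glynn (2021) show that serial dependence can give tightly tuned UCB algorithms polynomial expected regret. In their model an arm's rewards are indexed by its own plays, the regret comes from rare underestimation of the best arm, and more exploration repairs it. Our effect occurs with high probability and comes from overestimation. Fiez et al. (2018) give an example of linear regret for UCB in which the actions drive a hidden state. Our classes are unaffected by the actions. Kwon et al. (2022) and Jin et al. (2026) design algorithms that deliberately exploit a persistent latent state.

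The robustness theorem of Gopalan et al., and later work by Lattimore et al. (2020) and Banerjee and Gopalan (2023), concerns mean rewards that are not linear in the features. Ours are exactly linear.

The proofs borrow several classical ideas. Lemma 4 uses a Poisson-equation corrector (Gordin, 1969), and the drift it identifies is analogous to the correction of Wong and Zakai (1965). The running minimum of an index appears in Weber (1992). The stationarity argument in Lemma 1 comes from queueing theory (Loynes, 1962). The ratio $\kappa$ is the design effect of cluster sampling (Kish, 1965).

## 6. Conclusion and directions

With latent mixtures, the refresh schedule of OFUL determines the exponent of its regret. For opposed pairs the exponent is $\max\{1/2,1-1/\kappa\}$, and the session-level updating of Gopalan et al. avoids the loss. It remains open to find the exact exponent for items that are not opposed, and to bound eager OFUL from above for general linearly dependent features.

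## References

- Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. *NIPS*, 2011.
- B. Abélès, E. Clerico, H. Flynn, G. Neu. Linear bandits with non-i.i.d. noise. arXiv:2505.20017, 2025.
- D. Banerjee, A. Gopalan. Bad values but good behavior: learning highly misspecified bandits and MDPs. arXiv:2310.09358, 2023.
- L. Fan, P. W. Glynn. The fragility of optimized bandit algorithms. arXiv:2109.13595, 2021.
- T. Fiez, S. Sekar, L. J. Ratliff. Multi-armed bandits for correlated Markovian environments with smoothed reward feedback. arXiv:1803.04008, 2018.
- A. Gopalan, O.-A. Maillard, M. Zaki. Low-rank bandits with latent mixtures. arXiv:1609.01508, 2016.
- M. I. Gordin. The central limit theorem for stationary processes. *Soviet Math. Dokl.*, 1969.
- S. Grünewälder, A. Khaleghi. Approximations of the restless bandit problem. *JMLR*, 2019.
- J. Jin, K. Hung, S. K. Krishnamurthy, B. Shi, C. Zhang. Adaptive exploration for latent-state bandits. arXiv:2602.05139, 2026.
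- L. Kish. *Survey Sampling*. Wiley, 1965.
- J. Kwon, Y. Efroni, C. Caramanis, S. Mannor. Tractable optimality in episodic latent MABs. arXiv:2210.03528, 2022.
- T. Lattimore, C. Szepesvári, G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. *ICML*, 2020.
- R. M. Loynes. The stability of a queue with non-independent inter-arrival and service times. *Proc. Cambridge Philos. Soc.*, 1962.
- R. Weber. On the Gittins index for multiarmed bandits. *Ann. Appl. Probab.*, 1992.
- E. Wong, M. Zakai. On the convergence of ordinary integrals to stochastic integrals. *Ann. Math. Statist.*, 1965.

## Appendix A. Proofs of Lemmas 1 and 2 and Theorem 1

All appendices use the sub-Gaussian Azuma inequality: a sum of $n$ conditionally $K$-sub-Gaussian martingale differences is $O(\sqrt{n\log T})$ with probability at least $1-T^{-10}$. We apply it simultaneously to all items and all ranges of summation.

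Fix an item $a$ and index its quantities by its count $n$. In this appendix, $Z_n=S_a-nm_a$ and $L_n=L_a(n)$. Define
$$H_n=Z_n+\beta\sqrt n-nL_n\ge0,\qquad x_n=Z_{n+1}-Z_n,\qquad d_n=\beta(\sqrt{n+1}-\sqrt n)-L_n.$$
Then
$$H_{n+1}=(H_n+x_n+d_n)^+,\qquad o_n:=(H_n+x_n+d_n)^-=(n+1)(L_n-L_{n+1}).\tag{3}$$
Call $n$ a *record* if $H_n=0$, and let $\rho(n,n')$ be the number of records in $(n,n']$.

**An item with $H>0$ is played next.** Suppose inductively that $a$ is played and every other item is at a record. For each value its index has taken, $a$ was played with that value. The other indices were at most that value then, and they are now at their running minima. Hence they are all at most the running minimum of the index of $a$. If $H>0$ after the play, $a$ is played again. Otherwise all items are at records. This completes the induction.

**Bias is controlled by records.** W.h.p., for all $n\le n'$,
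$$|Z_{n'}-Z_n|\le4\ell\,\rho(n,n')+K\sqrt{n'\log T}.\tag{4}$$
The noise contributes a martingale. Compare the contribution of the classes with the sum of $\ell(u_{a,c}-m_a)$ over sessions whose first play is $a$. This sum is also a martingale, because the first play does not depend on the class.

Apart from two boundary sessions, the sums differ only in sessions where $a$ is played at some but not all steps, and by at most $2\ell$ in each. Such a session contains the start or the end of a run of $a$. Runs start and end at records, and each record accounts for at most one start and one end. This proves (4).

### Proof of Lemma 1

*An escape estimate.* Let $0<d\le1$. Suppose $a$ is played forever from some step onward, and let $y_1,y_2,\dots$ be its rewards minus $m_a$, plus $d$. We claim that, conditionally on the past and the current class,
$$\mathbb P(y_1+\dots+y_j>0\text{ for all }j\ge1)\ge kd.\tag{5}$$

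First start at a uniformly random position in a session with a fresh class. Then $(y_j)$ is stationary with mean $d$. The variable $\Theta=\inf_{j\ge1}(y_1+\dots+y_j)$ is integrable by sub-Gaussian concentration. It satisfies $\Theta=y_1+\min(\Theta',0)$, where the shifted variable $\Theta'$ has the same law. Taking expectations gives $\mathbb E\,\Theta^+=d$.

Conditionally on everything except the first noise $\eta$, we have $\Theta=\eta+z$ with $z\le3$. For such $z$, $\mathbb E(\eta+z)^+\le K\,\mathbb P(\eta+z>0)$. Thus $\mathbb P(\Theta>0)\ge d/K$, and this bound also holds for some fixed starting position.

From an arbitrary start, require the noises before that position of the next session to exceed 2. There are fewer than $2\ell$ of them. This event has probability at least $k$, makes the corresponding $y_j$ positive, and is independent of the next class and the later noise. This proves (5).

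*Excluding a first failure.* Suppose $n$ is the first count with $Z_n<-\beta\sqrt n$. Since $|Z_n|\le2n+K\sqrt{n\log T}$, we have $n\ge\beta^2/16$. Put $d=\beta/(4\sqrt n)\le1$.

At every count $j<n$ with $L_j\le d$, we have $d_j\ge d$. By (3) and (5), a record at such a count is the last record up to $n$ with conditional probability at least $kd$. A union bound over the deterministic values of $n$ shows that, w.h.p., there are at most $K(\log T)/d$ such records.

Let $j$ be the smallest count with $j\ge n/2$ and $L_j\le d$. Then $j\le n$, and (4) gives
$$Z_n-Z_{j-1}\ge-K\sqrt{n\log T}.$$
If $j-1<n/2$, then $Z_{j-1}\ge-\beta\sqrt{n/2}$. Otherwise $Z_{j-1}+\beta\sqrt{j-1}>(j-1)d\ge\beta\sqrt n/8$. In both cases $Z_n-Z_{j-1}<-\beta\sqrt n/8$. This is a contradiction when $K_0$ is large. ∎

### Proof of Lemma 2

Condition on all classes. Consider a play at a count $j\ge\beta^2$ with $L_j\ge0$, so that $d_j\le1$. Write $H_j+x_j+d_j=z+\eta$, where $z$ is known before the play. The probability of a record is $\mathbb P(\eta\le-z)$.

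We claim that this is at most $K_\sigma$ times the probability that $o\ge1$ at this play or at an immediately following play of $a$. Here $K_\sigma\ge1$ depends only on $\sigma$.

For $z\le z_0(\sigma)$ the claim holds because $\mathbb P(\eta\le-z-1)$ is bounded below. For $z>z_0$, let $\eta'$ be the next noise and consider the event
$$-z<\eta\le-z/2-2,\qquad\eta'\le-z/2-2.$$
On this event the item is played again and $o_{j+1}\ge1$. Its probability is $\exp(-z^2/(4\sigma^2)-O(z))$, which exceeds $\mathbb P(\eta\le-z)$ when $z_0$ is large. The claim follows.

Sum the claim over $n\le j<2n$, where $n\ge\beta^2$, and apply Azuma's inequality separately to even and odd $j$. With Lemma 1 and (3), we get
$$\rho(n,2n)\le2K_\sigma\sum_{j=n}^{2n-1}o_j+K\sqrt{n\log T}\le4K_\sigma n(L_n-L_{2n})+K\sqrt{n\log T}.$$
Let $j$ be the last record up to $n$. Then $Z_j\le nL_n$ and $\rho(j,2n)=\rho(n,2n)$. Also $Z_{2n}\ge2nL_{2n}-\beta\sqrt{2n}$. By (4),
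$$2L_{2n}-L_n\le16\ell K_\sigma(L_n-L_{2n})+K\beta/\sqrt n.$$
With $\gamma=1/(2+16\ell K_\sigma)$, this gives
$$L_{2n}\le(1-\gamma)L_n+K\beta/\sqrt n\le2^{-\gamma}L_n+K\beta/\sqrt n.$$
Iterating, and using the monotonicity of $L$, proves the first assertion. For the second, take $n'=\lceil\beta^2\rceil$, where $L_{n'}\le K$. ∎

### Proof of Theorem 1

Suppose $a$ is played $n\ge1$ times. By Lemma 1, its index was at least $m^\star$ at each of the counts $1,\dots,n$. Hence $m^\star-m_a\le L_a(n)$, and Lemma 2 gives
$$n(m^\star-m_a)\le K\beta^{2\gamma}n^{1-\gamma}.$$
This is trivial when $n<\beta^2$.

Before the last play, $S_a\ge nm^\star-\beta\sqrt n$. W.h.p. the last reward is at least $-\beta$, so these plays contribute at most $2\beta\sqrt n$ to $\mathcal R^{\rm real}$. Summing both bounds over items and applying Jensen's inequality finishes the proof. ∎

## Appendix B. Proofs of Lemmas 3 and 4 and Theorem 2

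### Proof of Lemma 3

W.h.p., for all $t\le T$,
$$|X_t|\le K\sqrt{\log T},\qquad|M_t-\Delta t/2|\le Kr_t,\qquad|G_t|\le\tau_t/2+Kr_t.\tag{6}$$
We next show that, w.h.p., for all $t\le t'\le T$,
$$G_{t'}-G_t\ge\tfrac\Delta2(Q_{t'}-Q_t)-Kr_{t'}.\tag{7}$$

Run one session under both values of $\xi$, using the same noise for the $j$-th play of each item. When the two runs have equal counts, the run with $\xi=1/2$ has the larger $I_1$ and the smaller $I_2$, up to ties. It therefore never falls behind in plays of item 1. So the session increment of $Q$ has nonnegative covariance with $\xi$.

The session increment of $G-\Delta Q/2$ is $(\xi-\Delta/2)$ times that of $Q$, plus centered noise. Thus $G-\Delta Q/2$ is a submartingale along sessions, and (7) follows.

We now prove the lemma by induction on $t$, together with the claim that $|q_t|\le1/2$ for $t<t_1$. The case $t=0$ is immediate. For $t\ge1$, the bound $|q_{t-1}|\le1/2$ gives $|q_t|\le2/3$, and hence $b_t\asymp\beta\sqrt{\tau_t}$.

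*Lower bound on $G_t$.* If $Q_t\ge0$, use (7). Otherwise let $i+1\le t$ be the last step at which item 2 was played. Then $Q_i\le0$, $W_i<0$ and $g_i>0$, so $M_i<0$ by (2). Now (6) gives $\Delta i\le Kr_i$. Since $Q_t\ge-(i+1)$, (7) again yields $G_t\ge-Kr_t$. For large $K_0$, it follows that $\Gamma_t\ge k\beta\sqrt{\tau_t}$.

*Bounds on $W_t$ and $q_t$.* Let $i\le t$ be the last time with $Q_iW_i\ge0$. By (2), $|Q_i|g_i\le|M_i|\le Ke_t$.

At times $i+1,\dots,t$, the quantities $Q$ and $W$ have opposite signs. Steps $i+2,\dots,t$ therefore move $Q$ toward zero without reaching it, and so all play the same item. Hence $|Q_t|\le|Q_i|+1$ and, by (6), $|G_t-G_i|\le Ke_t$. Since $(G_i+b_t)/\tau_t\le Kg_i$, we obtain
$$|Q_t|g_t\le g_t+|Q_i|\,\frac{G_i+b_t+Ke_t}{\tau_t}\le g_t+Ke_t.$$
This gives both bounds. Finally, for $1\le t<t_1$,
$$e_t/\Gamma_t\le K/K_0+\varepsilon_0.\tag{8}$$
So $|q_t|\le1/3+Ke_t/\Gamma_t\le1/2$, which closes the induction. ∎

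### Proof of Lemma 4

**Step 1: a corrector.** Let $\Sigma_l$ be the sum of the first $l$ variables $X$ in a session. Write $\mathbb E_0$ for expectation when $\xi$ is fair, and let $P\Phi(w)=\mathbb E_0\Phi(w+\Sigma_\ell)$. Define
$$\Lambda(w)=\mathbb E_0\sum_{l=1}^{\ell-1}\xi\operatorname{sgn}(w+\Sigma_l)=\frac12\sum_{l=1}^{\ell-1}\mathbb P\big(|w+\mathcal N(0,l\sigma^2)|<l/2\big).$$
This is an even Schwartz function with integral $\ell(\ell-1)/4$.

Under $\mathbb E_0$, the variable $\Sigma_\ell$ has variance $\ell^2/4+\ell\sigma^2$ and characteristic function $\chi(\omega)=\cos(\ell\omega/2)e^{-\ell\sigma^2\omega^2/2}$. The function $\omega^2/(1-\chi(\omega))$ is smooth, with polynomially bounded derivatives. So there is an even function $F$ such that $F''$ is a Schwartz function with Fourier transform
$$\frac{\omega^2\hat\Lambda(\omega)}{1-\chi(\omega)}.$$
Evaluating at $\omega=0$ gives
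$$\int F''=\frac{2\cdot\ell(\ell-1)/4}{\ell^2/4+\ell\sigma^2}=2p.$$
Hence $F'(w)-p\operatorname{sgn}w$ decays faster than any power of $|w|$. By Fourier transformation, $PF-F-\Lambda$ has zero second derivative. It also vanishes at infinity, so
$$PF-F=\Lambda.\tag{9}$$

We also use $F_1(w)=\sqrt{1+w^2}$ and $\psi(w)=F_1''(w)=(1+w^2)^{-3/2}$. Convexity and Taylor's formula on the event $|\Sigma_\ell|\le1$ give
$$PF_1-F_1\ge k\psi.\tag{10}$$

**Step 2: one session.** Consider a session with initial values $(W,q,g,\tau)=(w,q,g,\tau)$. Call it *regular* if
$$\tau\ge\beta^2,\qquad k\beta/\sqrt\tau\le g\le K,\qquad|q|+\Delta/g\le\varepsilon_1.$$
The small constant $\varepsilon_1$ is fixed in Step 3. By Lemma 3, (6) and (8), every session starting before $t_1$ with $\tau\ge\beta^2$ is regular, provided $\varepsilon_0$ and $1/K_0$ are small relative to $\varepsilon_1$.

In a regular session, put
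$$\varepsilon=g+|q|+\Delta/g,\qquad s=\operatorname{sgn}w,\qquad\Xi=1+\sum_{\text{session}}|X_i|.$$
Then $\varepsilon\le K$, $\Delta\le\varepsilon g$ and $1/\tau\le K\varepsilon g$. Differencing (2) gives
$$W_i-W_{i-1}=(1-q_{i-1}s_i)(X_i-s_ig_i)-q_{i-1}(b_i-b_{i-1}).$$
During the session, $|b_i-b_{i-1}|\le K\beta/\sqrt\tau\le Kg$, $|q_i-q|\le K/\tau$ and $|g_i-g|\le K\Xi/\tau$. Therefore
$$W_i-W_{i-1}=(1-qs_i)X_i-gs_i+O(\varepsilon g\,\Xi).\tag{11}$$

Write $\nabla$ for the increment over the session and $\mathbb E$ for expectation given its past. We claim that, for any $\Phi$ with $|\Phi'|\le K$ and $|\Phi''|\le K\psi$,
$$\mathbb E\,\nabla\Phi(W)=(P\Phi-\Phi)(w)-\ell gs\,\Phi'(w)+O(\varepsilon g+\varepsilon\psi(w)),\tag{12}$$
$$\mathbb E\,\nabla G=\Lambda(w)+O(\varepsilon g+\varepsilon\psi(w)).\tag{13}$$

*Proof of (12).* Let $\delta=-qs\Sigma_\ell-\ell gs$. By (11), the final value of $W$ differs from $w+\Sigma_\ell+\delta$ by $O(\varepsilon\Xi)$. The difference is $O(\varepsilon g\Xi)$ unless $W$ changes sign, and a sign change requires $K\Xi\ge|w|$. Since $\Xi$ is sub-Gaussian, the expected absolute difference is $O(\varepsilon g+\varepsilon\psi(w))$.

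Next, $\psi(x)\le K\Xi^3\psi(w)$ whenever $|x-w|\le K\Xi$. Thus
$$\Phi(w+\Sigma_\ell+\delta)=\Phi(w+\Sigma_\ell)+\delta\,\Phi'(w)+O(\varepsilon\,\Xi^5\psi(w)).$$
Finally, $\mathbb E\delta=-\ell gs+O(\Delta)$, and making $\xi$ fair changes the expectation of $\Phi(w+\Sigma_\ell)-\Phi(w)$ by $O(\Delta)$.

*Proof of (13).* We may assume that $\varepsilon$ is small. Otherwise $g$ is bounded below and the claim is trivial.

The noise terms in $\nabla G$ are centered, and the first step contributes $O(\Delta)$. By (11), the sign used at step $l+1$ differs from $\operatorname{sgn}(w+\Sigma_l)$ only if $|w+\Sigma_l|\le K\varepsilon\Xi$. It suffices to show that this event has probability $O(\varepsilon\psi(w))$ given $\xi$.

Number the steps of the session from 1. Then $\Xi\le\Xi'+|\Sigma_l|$, where
$$\Xi'=1+\sum_{i\le l}|X_i-\Sigma_l/l|+\sum_{i>l}|X_i|$$
is independent of the Gaussian variable $\Sigma_l$, given $\xi$. The event implies $|w+\Sigma_l|\le2K\varepsilon(\Xi'+|w|)$.

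If $\Xi'\le|w|$, this confines $\Sigma_l$ to an interval of length $O(\varepsilon|w|)$ on which its density is at most $Ke^{-kw^2}$. If $\Xi'>|w|$, the conditional probability is at most $K\varepsilon\Xi'$. Integrating over $\Xi'$ proves (13).

**Step 3: summing over sessions.** Combining (9), (12) and (13) gives
$$\mathbb E\,\nabla\big(G-F(W)\big)=p\ell g+O(\varepsilon g+\varepsilon\psi(w)).\tag{14}$$
For $\varepsilon_1$ small enough, (10) and (12) give
$$\mathbb E\,\nabla F_1(W)\ge k\psi(w)-Kg.\tag{15}$$
Both increments are bounded by $K\Xi$, so Azuma's inequality applies to their centered sums over regular sessions.

On $[t,t']$ we have $|W|\le Ke_t$ by Lemma 3. Summing (15) over the complete sessions in this interval shows that the sum of their $\psi(w)$ is at most $K(\sum_ig_i+e_t)$. Summing (14) then gives
$$\Big|G_{t'}-G_t-p\sum_{i=t}^{t'-1}g_i\Big|\le K\Big(\bar\varepsilon\sum_{i=t}^{t'-1}g_i+e_t\Big),\qquad\bar\varepsilon=\max_{t\le i<t'}\Big(g_i+|q_i|+\frac\Delta{g_i}\Big).\tag{16}$$
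Incomplete sessions and the variation of $g$ within sessions contribute $O(\sqrt{\log T})$, which is absorbed in $e_t$.

Since $\bar\varepsilon\le K$, (8) and (16) imply $\Gamma_{t'}\le K\Gamma_t+(K/\tau_t)\sum_{t\le i<t'}\Gamma_i$. Gronwall's inequality gives $\Gamma_{t'}\le K\Gamma_t$.

In the other direction, (7) and $G_t\ge-Kr_t$ give $\Gamma_{t'}\ge k\Gamma_t-Ke_t$. By (8), this is at least $k\Gamma_t/2$.

Thus $\Gamma\asymp\Gamma_t$ throughout the interval. Lemma 3 now gives $\bar\varepsilon\le K(g_t+e_t/\Gamma_t)$, and $\sum_ig_i\le K\Gamma_t$. Substituting into (16) proves the lemma. ∎

### Proof of Theorem 2

Assume $\tau_{t_1}\ge\beta^2$, since otherwise there is nothing to prove. Let $t_0$ be the first time before $t_1$ with $\tau_t\ge\beta^2$ and $g_t\le\varepsilon_0$, or $t_0=t_1$ if there is none. Write $\bar\tau=\tau_{t_0}$.

For $\beta^2\le\tau_t<\bar\tau$, we have $\Gamma_t\asymp\tau_t$ by definition and (6). The same holds at $t_0$, by Lemma 3 if $\bar\tau<\beta^2+1$ and by Lemma 4 otherwise. Since $f(x)\le2x$, the lower bound holds up to $t_0$.

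**A dyadic recursion.** Use the subscript $(j)$ for the time at which $\tau=2^j\bar\tau$, as long as that time is at most $t_1$. By Lemma 4 and Gronwall's inequality, on each dyadic block $G$ stays within $O(g\Gamma+e)$ of the solution of $G_{i+1}=G_i+p(G_i+b_i)/\tau_i$. Hence
$$G_{(j+1)}=2^pG_{(j)}+\alpha_j\beta\sqrt{\tau_{(j)}}+O\big(g_{(j)}\Gamma_{(j)}+e_{(j)}\big),\qquad\alpha_j\in[k,K].$$
Put $\hat G=G+(k/2)\beta\sqrt\tau$, with this same $k$. By Lemma 3, $\hat G\asymp\Gamma$. We absorb $r$ into $\beta\sqrt\tau$ and write $\Delta\tau=(\Delta/g)\Gamma$. This gives
$$\hat G_{(j+1)}=2^p(1+\theta_j)\hat G_{(j)}+\alpha_j'\beta\sqrt{\tau_{(j)}},\qquad\alpha_j'\in[k',K'],\qquad|\theta_j|\le K\Big(g_{(j)}+\frac{\Delta}{g_{(j)}}\Big).\tag{17}$$

**The errors are summable.** Let
$$z_j=\hat G_{(j)}/\tau_{(j)}+4K'\beta/\sqrt{\tau_{(j)}}\asymp g_{(j)}.$$
If $1+\theta_j\le2^{(1-p)/2}$, then (17) gives $z_{j+1}\le\max\{0.9,\,2^{(p-1)/2}\}\,z_j$.

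We have $g_{(0)}\le\varepsilon_0$, and $\Delta/g\le\varepsilon_0$ before $t_1$. By induction, for small $\varepsilon_0$, the condition on $\theta_j$ holds at every step and $z_j$ decreases geometrically. So $\sum_jg_{(j)}$ is at most a constant times its first term, and $\sum_j\Delta/g_{(j)}$ is at most a constant times its last term. Therefore $\sum_j|\theta_j|\le K\varepsilon_0$, and every product of factors $1+\theta_j$ lies in $[1/2,2]$.

Unrolling (17), and using Lemma 4 between dyadic times, we obtain
$$\Gamma_t\asymp\bar\tau\,(\tau_t/\bar\tau)^p+\beta\sqrt{\bar\tau}\,f(\tau_t/\bar\tau),\qquad t_0\le t\le t_1.\tag{18}$$

**Lower bound.** Recall that $\bar\tau\ge\beta^2$. If $p>1/2$, the first term of (18) suffices. If $p<1/2$, the second does. If $p=1/2$, combine them using $\sqrt{\bar\tau}\ge k\beta\log(e\bar\tau/\beta^2)$.

**Upper bound for a constant radius.** By (18), it suffices to show that $\bar\tau\le K\beta^2$. Take $t<t_0$ with $\tau_t\ge6\beta^2$, so that both counts are at least $\beta^2$. The item not played next is at a record, so Lemma 2 gives
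$$\min_aI_a-\mu\le\Delta/2+K(\beta^2/\tau_t)^\gamma.$$
By (2), Lemma 3 and (8), $|I_1-I_2|\le K|W_t|/\tau_t\le g_t/4$. On the other hand,
$$\sum_a\frac{N_a}{\tau_t}(I_a-\mu)=\frac{G_t+\beta(\sqrt{N_1}+\sqrt{N_2})}{\tau_t}\in[g_t,\,Kg_t].\tag{19}$$
Since $\Delta\le\varepsilon_0g_t$, these bounds give $\varepsilon_0<g_t\le K(\beta^2/\tau_t)^\gamma$. Hence $\tau_t\le K\beta^2$. ∎

## Appendix C. Proofs of Theorem 3, Corollary 1 and Theorem 4

### Proof of Theorem 3

For $x\ge1$, the relations $f(x)/x\lesssim\Delta$ and $x\gtrsim\varphi(\Delta)$ are equivalent up to constants. So are the reverse relations.

*Lower bound.* Suppose $t_1<T$, so that $g_{t_1}<\Delta/\varepsilon_0$. If $\tau_{t_1}\ge\beta^2$, Theorem 2 gives $\tau_{t_1}\ge k\beta^2\varphi(\Delta)$. Otherwise, the bound $g\ge k\beta/\sqrt\tau$ forces both $\Delta\ge k$ and $\tau_{t_1}\ge k\beta^2$, with the same conclusion. In all cases, including $t_1=T$,
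$$\tau_{t_1}\ge k\min\{T,\beta^2\varphi(\Delta)\}.$$
Since $|q_{t_1}|\le2/3$, item 2 has been played at least $\tau_{t_1}/6-1$ times.

*Upper bound.* Since $\Delta\le\varepsilon_0g_{t_1-1}$, Theorem 2 gives $\tau_{t_1}\le K\beta^2\varphi(\Delta)$. This finishes the proof if $t_1=T$.

Otherwise $g\le K\Delta$ at time $t_1$. It follows that $\beta/\sqrt\tau\le K\Delta$ and $|W|/\tau\le K\Delta$ at that time. By (19), which holds for all $t\le t_1$, we get $I_2-m_2\le K\Delta$.

Apply Lemma 2 with $n'=\lceil\max\{\tau_{t_1},\beta^2\}\rceil$. It gives $L_2(n)<\Delta$ for all $n\ge Kn'$. By Lemma 1, item 2 can be played at count $n$ only if $L_2(n)\ge\Delta$. It is therefore played at most $Kn'\le K\beta^2\varphi(\Delta)$ times.

*Worst case.* The function $\Delta\varphi(\Delta)$ is decreasing. So $\Delta\min\{T,\beta^2\varphi(\Delta)\}$ is largest when $\varphi(\Delta)=T/\beta^2$, where it is of order $\beta^2f(T/\beta^2)$. The exceptional event contributes at most 1 to the expectation. ∎

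### Proof of Corollary 1

Treat each block of $h$ steps as one step, whose reward is the block average. After $n$ plays with total reward $S$, an item has index
$$\frac{S}{h+n}+\frac{\beta}{\sqrt{h+n}}=\frac{S/h}{1+n/h}+\frac{\beta/\sqrt h}{\sqrt{1+n/h}}.$$
This is eager OFUL with horizon $T/h$, session length $J$, noise variance $\sigma^2/h$ and radius $\beta/\sqrt h$. Theorem 3 applies with $(J+4\sigma^2/h)/(1+4\sigma^2/h)=\kappa_h$. ∎

### Proof of Theorem 4

Let $\zeta=K_1(\beta^2/T)^{1/\kappa}$, where $K_1$ is a large constant. Since $K_0$ is chosen afterwards, $\zeta$ is as small as we need. Put $z=\sqrt{1/2-2\zeta^2}$, $\mathbf v=(\frac12,\frac12,0)$ and
$$\mathbf u_1=(\tfrac12-\zeta,\,-\tfrac12-\zeta,\,z),\qquad\mathbf u_2=(-\tfrac12-\zeta,\,\tfrac12-\zeta,\,z),\qquad\mathbf u_3=-\tfrac12(\mathbf u_1+\mathbf u_2).$$
Items 1 and 2 are orthonormal and form an opposed pair with $\mu=-\zeta$ and $\Delta=0$. Item 3 is optimal, with mean $\zeta$.

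Until item 3 is first played, the run coincides with the run on the pair alone, for which $t_1=T$. During this period the index of item 3 is
$$I_3=-\frac12\Big(\frac{S_1}{N_1}+\frac{S_2}{N_2}\Big)+\frac\beta2\sqrt{\frac1{N_1}+\frac1{N_2}}.$$
We also have the identity
$$\frac{S_1}{N_1}+\frac{S_2}{N_2}=-2\zeta+\frac{2(G-qM)}{\tau(1-q^2)}.$$
Using $|q|\le2/3$, $G\ge-Kr$ and $|M|\le Kr$, we obtain, for some constant $k_1>0$,
$$\frac{I_1+I_2}2-I_3\ge2(y_t-\zeta),\qquad y_t:=\frac{G_t}{\tau_t}+\frac{k_1\beta}{\sqrt{\tau_t}}\asymp g_t.$$

In the run on the pair, let $t^\star$ be the first time with $y_t\le\zeta$. For $\tau_t<\beta^2$, Lemma 3 gives $y_t\ge k>\zeta$. Afterwards, Theorem 2 gives $y_t\asymp(\beta^2/\tau_t)^{1/\kappa}$, with constants independent of $\mu$. For $K_1$ large, it follows that $kT\le t^\star\le T$.

Before $t^\star$ we have $I_3<\max(I_1,I_2)$, so item 3 is not played in the first $t^\star$ steps. The total reward of these steps is $G_{t^\star}-\zeta\tau_{t^\star}\le0$. Therefore
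$$\mathcal R^{\rm real}_{t^\star}\ge\zeta\,t^\star\ge k\,\beta^{2/\kappa}T^{1-1/\kappa}.\qquad∎$$
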